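\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Sparse Subspace Clustering with Missing and Corrupted Data:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse subspace clustering groups points lying near a union of subspaces by regressing each point on the others with an $\ell_1$ penalty. Charles, Jalali and Willett proved that, for an explicit range of the penalty parameter, these regressions are nonzero and make no false connections under arbitrary noise of norm less than $(r-\mu)/5$, where $r$ is an inradius and $\mu$ an incoherence. We prove this theorem, with the same constants, in about one page. One inequality for the regression residual gives both conclusions, and no convex geometry is needed beyond the definition of the inradius. The same inequality yields their guarantee for missing entries. We also show that the parameter range in their corollary for random subspaces with additive noise is incorrect, and we supply a valid one.
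\end{abstract}

\section{Introduction}

Motion trajectories, face images and many other kinds of data are well described by a few low-dimensional subspaces, one for each class. Subspace clustering asks for the classes, given only a matrix $X\in\real^{n\times N}$ whose columns are the samples. The samples may be noisy, and some entries may have been lost and replaced by zeros.

Sparse subspace clustering (SSC), due to Elhamifar and Vidal \cite{EV}, writes each sample as a sparse combination of the others and clusters the graph formed by the coefficients. Its least-squares version, LS-SSC, computes the coefficients from
\begin{equation}\label{eq:ssc}
\min_C~\|C\|_1+\frac{\lambda}{2}\|X-XC\|_F^2\quad\text{subject to}\quad\diag(C)=0,
\end{equation}
where $\|C\|_1=\sum_{i,j}|C_{ij}|$. One wants every sample to be joined to some other sample, and only to samples of its own class. The main theorem of Charles, Jalali and Willett \cite[Theorem~3.1]{CJW} guarantees this under adversarial noise. The purpose of this paper is to give a simple proof of that theorem.

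\subsection{Summary of Main Results}

The theorem is restated as Theorem~\ref{thm:det} and proved in full in Appendix~\ref{app:det}. Regress one sample on the other samples of its class, and let $e$ be the residual. If the noise level $\delta$ is at most one fifth of the inradius $r$, we show that
\begin{equation}\label{eq:max}
\|e\|\le\max\left\{\frac23,\ \frac{1}{\lambda(r-2\delta)}\right\}.
\end{equation}
Under the hypotheses of the theorem, this makes $e$ too short for a sample of another class to enter the regression. It also makes $e$ shorter than the sample itself, so the regression is nonzero.

Two probabilistic corollaries are drawn in \cite{CJW}, and we treat them in Appendix~\ref{app:rand}. We prove the one on missing data with its stated range of $\lambda$. The one on additive noise is false with its stated range, and we prove it with a corrected range.

\subsection{Comparison to Other Work}

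\paragraph{Dual Certificates.}
The analysis of SSC through inradius and incoherence began with Soltanolkotabi and Cand\`es \cite{SC}. Wang and Xu \cite{WX} extended it to noisy data, and \cite{CJW} follows their argument with a different incoherence. We keep three ideas from \cite{WX,CJW}: certifying the solution by the regression within one class, splitting the certificate along and across the subspace, and comparing with an exact representation of the clean sample. Section~\ref{sec:compare} lists what we remove.

\paragraph{Other Bounds on the Certificate.}
Tsakiris and Vidal \cite{TV} use a different bound on the norm of the dual vector to obtain guarantees for missing entries and for bounded noise. They work with projected dual directions and their own interval for $\lambda$, so their statements differ from Theorem~\ref{thm:det}.

\paragraph{Primal Arguments.}
The inradius appears as a bound on the $\ell_1$ cost of a representation in \cite{SC} and in Elhamifar, Soltanolkotabi and Sastry \cite{ESS}. The latter paper proves approximate recovery for a constrained program, and it also singles out vectors that are long compared with their distance to the subspace. Comparing the correlations of a residual inside and outside a class is standard for greedy methods; see \cite{RVY}.

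\section{Problem Setup}

Let $S_1,\ldots,S_L$ be subspaces of $\real^n$ in arbitrary position. Each index $i\in\{1,\ldots,N\}$ has a label $\ell(i)$ and a clean sample $y_i\in S_{\ell(i)}$ with $\|y_i\|=1$, where $\|\cdot\|$ is the Euclidean norm. We observe $x_i=y_i+z_i$, or $X=Y+Z$ in matrix form, and we put $\delta=\max_i\|z_i\|$. An index $j$ is \emph{foreign} to $i$ if $\ell(j)\ne\ell(i)$.

\begin{defn}
The \emph{subspace detection property} holds with parameter $\lambda$ if every minimizer $C$ of \eqref{eq:ssc} has $C_{ji}=0$ whenever $j$ is foreign to $i$. LS-SSC \emph{succeeds at $\lambda$} if, in addition, no minimizer has a zero column.
\end{defn}

\subsection{Preliminaries}\label{sec:prelim}

Program \eqref{eq:ssc} separates over the columns of $C$, so we consider one index $i$ at a time. Write $x=x_i$, $y=y_i$ and $S=S_{\ell(i)}$. Let $A$ and $B$ be the matrices with columns $x_j$ and $y_j$, respectively, where $j\ne i$ runs over the indices with label $\ell(i)$.

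The \emph{inradius} at $i$ is the radius of the largest ball of $S$ inside the convex hull of the columns of $B$ and $-B$. By symmetry, the ball may be centered at the origin. Let $r_\ell$ be the smallest inradius among indices with label $\ell$, and let $r=\min_\ell r_\ell$. Then $r\le1$. If $r>0$, rescaling the definition gives:
\begin{equation}\label{eq:inradius}
\text{every $u\in S$ equals $Bb$ for some $b$ with $\|b\|_1\le\|u\|/r$.}
\end{equation}

\subsection{Dual Directions and Incoherence}

The regression within the class of $i$ is
\begin{equation}\label{eq:primal}
\min_c~\|c\|_1+\frac\lambda2\|x-Ac\|^2.
\end{equation}
Its dual maximizes $\ip{x}{\nu}-\|\nu\|^2/(2\lambda)$ over $K=\{\nu:\|A^T\nu\|_\infty\le1\}$. Completing the square shows that the unique maximizer $\nu_i$ is the Euclidean projection of $\lambda x$ onto $K$. The \emph{dual direction} is $\nu_i/\|\nu_i\|$, and the \emph{incoherence} of \cite{CJW} is the least $\mu\ge0$ such that
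\begin{equation}\label{eq:mu}
|\ip{y_j}{\nu_i}|\le\mu\|\nu_i\|\quad\text{for all $i$ and all $j$ foreign to $i$.}
\end{equation}
As stressed in \cite{TV}, incoherences of this kind depend on $\lambda$. Throughout, $\mu$ is evaluated at the value of $\lambda$ used in \eqref{eq:ssc}.

\section{Main Results}

\subsection{Deterministic Model}

\begin{theorem}[Deterministic guarantee; Theorem 3.1 of \cite{CJW}]\label{thm:det}
If
\[
\delta<\frac{r-\mu}{5}\qquad\text{and}\qquad\frac{5}{2r+3\mu}<\lambda<\frac{15}{2r+8\mu},
\]
then LS-SSC succeeds at $\lambda$.
\end{theorem}

The displayed interval is nonempty because $5(2r+8\mu)<15(2r+3\mu)$. Our proof needs only the weaker conditions \eqref{eq:weak}.

\subsection{Random Model}

\begin{defn}[Random model]
The subspaces are independent and uniformly distributed, with dimensions $d_\ell$. Given the subspaces, the clean samples are independent, and $N_\ell=\kappa_\ell d_\ell>d_\ell$ of them are uniform on the unit sphere of $S_\ell$.
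\end{defn}

Fix numbers $\rho_\ell\in(0,1]$, and set
\[
\rho=\min_\ell\rho_\ell,\qquad p=\prob(r_\ell<\rho_\ell\text{ for some }\ell),\qquad
\beta=\sqrt{\frac{6\log N}{n}},\qquad I=\Big(\frac{5}{7\beta},\frac{10}{3\beta}\Big).
\]
The choice made in \cite{CJW}, and the estimate quoted there from \cite{SC}, are
\begin{equation}\label{eq:rho}
\rho_\ell=\mathsf c(\kappa_\ell)\sqrt{\frac{\log\kappa_\ell}{2d_\ell}},\qquad
p\le\sum_\ell N_\ell\exp(-\sqrt{\kappa_\ell}\,d_\ell),
\end{equation}
where $\mathsf c(\kappa)>0$ depends only on $\kappa$. This estimate concerns the clean samples alone. Our proofs do not use it, and we leave $p$ in the statements so that it can be substituted.

\begin{theorem}[Additive noise]\label{thm:rand}
In the random model, suppose that $\rho>2\beta$ and $\delta\le\rho/10$. Suppose also that each $y_j$ is independent of the family $(x_k)_{\ell(k)=\ell}$ for every $\ell\ne\ell(j)$. Then for each $\lambda$ with $10/(7\rho)<\lambda<5/(2\rho)$, LS-SSC succeeds at $\lambda$ with probability at least $1-p-2/N$.
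\end{theorem}

With \eqref{eq:rho}, the dimension bound, noise bound and probability are those of \cite[Theorem~3.2]{CJW}. That theorem asserts success for $\lambda\in I$, which Appendix~\ref{app:counter} shows to be false.

\subsection{Missing Data}

For missing entries the interval $I$ is valid. Let $\odot$ denote the entrywise product.

\begin{theorem}[Missing entries; Theorem 3.3 of \cite{CJW}]\label{thm:miss}
In the random model, let $X=Y\odot\Omega$, where $\Omega\in\{0,1\}^{n\times N}$ is independent of $Y$ and has at most $M_\ell$ zeros in each column with label $\ell$. Put $q=1-p-2/N-\sum_\ell N_\ell\exp(-M_\ell/2)$.
\begin{enumerate}
\item[(a)] If $\rho>2\beta$ and $M_\ell=\rho_\ell^2n/400$, then for each $\lambda\in I$, LS-SSC succeeds at $\lambda$ with probability at least $q$.
\item[(b)] If $\rho>10\beta$ and $M_\ell=\rho_\ell^2n/6400$, then with probability at least $q$, LS-SSC succeeds at all $\lambda\in I$ simultaneously.
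\end{enumerate}
\end{theorem}

With \eqref{eq:rho}, the hypotheses take the form used in \cite{CJW}, namely
\[
d_\ell<c_1\,\mathsf c(\kappa_\ell)^2\log(\kappa_\ell)\frac{n}{\log N},\qquad
M_\ell=c_3\,\mathsf c(\kappa_\ell)^2\log(\kappa_\ell)\frac{n}{d_\ell}.
\]
The statement there leaves the absolute constants unspecified. Part (a) has the values $c_1=1/48$ and $c_3=1/800$ chosen in its proof, which treats a fixed $\lambda$. Part (b) gives the simultaneous statement with $c_1=1/1200$ and $c_3=1/12800$.

\subsection{Comparison with \cite{CJW}}\label{sec:compare}

The proof of Theorem~\ref{thm:det} in \cite{CJW} rests on an appendix of ten lemmas. Ours uses two, because three parts of that argument can be dropped.

First, \cite{CJW} controls the part of the certificate along $S$ through the convex hull of the projected noisy samples. This requires a perturbation theorem for inradii, proved by examining faces, and the duality between inradius and polar circumradius relative to a subspace. We never form that hull. The noise is absorbed by the Cauchy--Schwarz inequality, and \eqref{eq:inradius} is applied to the clean samples.

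Second, the part across $S$ is controlled there through an auxiliary linear program, its minimum-norm dual solution, and a quadratic inequality. We only ask whether $\|c\|_1\le1/r$, and either answer gives the bound at once.

Third, nontriviality has its own proof there, based on gauge functions and polarity. Here it is read off from \eqref{eq:max}.

\section{Sketch of Proofs}

\subsection{Short and Long Residuals}

A foreign sample can enter the regression only if its inner product with the residual $e$ of \eqref{eq:primal} reaches $1/\lambda$ in absolute value. A residual of length at most $2/3$ is too short for this. On the other hand, $e$ always lies within $2\delta/r$ of $S$, so a longer residual is nearly parallel to $S$. Some sample of the correct class then has inner product at least $(r-2\delta)\|e\|$ with it, in absolute value. Optimality bounds this by $1/\lambda$, which gives \eqref{eq:max}. Foreign samples reach only $(\mu+\delta)\|e\|$, which is smaller.

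\subsection{Random Models and Missing Data}

In the random model a foreign clean sample is uniform on the sphere and independent of $e$, so $\mu\le\beta$ with high probability. With missing data, the mask of the foreign sample can be moved onto $e$ inside the inner product. This replaces $\mu+\delta$ by $\beta$, which is why larger values of $\lambda$ are allowed.

\section{Conclusion}

The deterministic guarantee of \cite{CJW} follows from the optimality conditions of the Lasso, the definition of the inradius, and Pythagoras' theorem. The resulting residual inequality also proves the guarantee for missing entries. For general additive noise, $\lambda$ can be taken of order $1/\rho$, but not always of order $\sqrt{n/\log N}$.

\begin{thebibliography}{CJW17}

\bibitem[CJW17]{CJW}
Z.~Charles, A.~Jalali and R.~Willett.
Sparse subspace clustering with missing and corrupted data.
arXiv:1707.02461, 2017. Numbering refers to the revised version, which analyzes \eqref{eq:ssc}.

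\bibitem[DG03]{DG}
S.~Dasgupta and A.~Gupta.
An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Structures \& Algorithms}, 22:60--65, 2003.

\bibitem[ESS14]{ESS}
E.~Elhamifar, M.~Soltanolkotabi and S.~S. Sastry.
Approximate subspace-sparse recovery with corrupted data via constrained $\ell_1$-minimization.
arXiv:1412.7260, 2014.

\bibitem[EV09]{EV}
E.~Elhamifar and R.~Vidal.
Sparse subspace clustering.
In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, pages 2790--2797, 2009.

\bibitem[RVY19]{RVY}
D.~P. Robinson, R.~Vidal and C.~You.
Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis.
arXiv:1912.13091, 2019.

\bibitem[SC12]{SC}
M.~Soltanolkotabi and E.~J. Cand\`es.
A geometric analysis of subspace clustering with outliers.
\emph{Annals of Statistics}, 40(4):2195--2238, 2012.

\bibitem[TV18]{TV}
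M.~C. Tsakiris and R.~Vidal.
Theoretical analysis of sparse subspace clustering with missing entries.
In \emph{International Conference on Machine Learning}, PMLR 80:4975--4984, 2018. arXiv:1801.00393.

\bibitem[WX16]{WX}
Y.-X. Wang and H.~Xu.
Noisy sparse subspace clustering.
\emph{Journal of Machine Learning Research}, 17:1--41, 2016.

\end{thebibliography}

\appendix

\section{Proofs for Deterministic Guarantees}\label{app:det}

Fix $i$ and use the notation of Section~\ref{sec:prelim}. Let $c$ minimize \eqref{eq:primal}, and let $e=x-Ac$.

\subsection{Optimality Conditions}

This subsection is standard. The subgradient condition $\lambda A^Te\in\partial\|c\|_1$ says that
\begin{equation}\label{eq:kkt}
\lambda\|A^Te\|_\infty\le1,\qquad\lambda\ip{Ac}{e}=\|c\|_1.
\end{equation}
Thus $\lambda e\in K$, and $\ip{x-e}{w-\lambda e}=\ip{Ac}{w}-\|c\|_1\le0$ for all $w\in K$. So $\lambda e$ is the projection of $\lambda x$ onto $K$, that is, $\nu_i=\lambda e$.

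\begin{lemma}[Certificate]\label{lem:cert}
Suppose that $\|e\|<\|x\|$ and that $\lambda|\ip{x_j}{e}|<1$ for all $j$ foreign to $i$. Then the $i$th column of every minimizer of \eqref{eq:ssc} is nonzero and vanishes at all foreign indices.
\end{lemma}

\begin{proof}
That column $b$ minimizes $F(b)=\|b\|_1+\frac\lambda2\|x-Xb\|^2$ subject to $b_i=0$. Extend $c$ by zeros. Expanding the square and using \eqref{eq:kkt},
\[
0\ge F(b)-F(c)=\sum_{j\ne i}\big(|b_j|-\lambda b_j\ip{x_j}{e}\big)+\frac\lambda2\|Xb-Xc\|^2.
\]
Every term is nonnegative, so every term is zero. Hence $b_j=0$ for foreign $j$, and $Xb=x-e\ne0$.
\end{proof}

\subsection{Bounding the Residual}

\begin{lemma}[Residual inequality]\label{lem:res}
If $r>0$, then $r^2\|e\|^2\le(1/\lambda+\delta\|e\|)^2+4\delta^2$.
\end{lemma}

\begin{proof}
Let $u$ be the orthogonal projection of $e$ onto $S$. By \eqref{eq:inradius}, $\|u\|^2=\ip{u}{e}\le\|u\|\,\|B^Te\|_\infty/r$. The columns of $A-B$ have norm at most $\delta$, so \eqref{eq:kkt} gives
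\[
r\|u\|\le\|B^Te\|_\infty\le1/\lambda+\delta\|e\|.
\]
By Pythagoras' theorem, it remains to show that $\dist(e,S)\le2\delta/r$. Whenever $\|b\|_1\le1/r$, the vectors $x-Ab$ and $y-Bb\in S$ differ in norm distance by at most $\delta(1+1/r)\le2\delta/r$. If $\|c\|_1\le1/r$, take $b=c$. Otherwise, use \eqref{eq:inradius} to choose $b$ with $Bb=y$ and $\|b\|_1\le1/r<\|c\|_1$. Optimality of $c$ then forces $\|e\|\le\|x-Ab\|\le2\delta/r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}\label{app:main}

\begin{proof}
The bound on $\delta$ gives $r-3\delta>(2r+3\mu)/5$ and $\mu+\delta<(r+4\mu)/5$. The hypotheses therefore imply
\begin{equation}\label{eq:weak}
5\delta\le r,\qquad\lambda(r-3\delta)>1,\qquad\lambda(\mu+\delta)<\tfrac32,\qquad\mu+\delta<r-2\delta.
\end{equation}
Suppose that $\|e\|>2/3$, so that $4\delta^2\le9\delta^2\|e\|^2$. By $5\delta\le r$ and Lemma~\ref{lem:res},
\[
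(r-\delta)^2\|e\|^2\le(r^2-9\delta^2)\|e\|^2\le(1/\lambda+\delta\|e\|)^2,
\]
and hence $(r-2\delta)\|e\|\le1/\lambda$. In all cases, then,
\[
\|e\|\le\max\left\{\frac23,\ \frac1{\lambda(r-2\delta)}\right\}.
\]
Both entries of the maximum are less than $1-\delta\le\|x\|$, since $\delta\le1/5$ and $\lambda(r-2\delta)(1-\delta)\ge\lambda(r-3\delta)>1$. For foreign $j$, \eqref{eq:mu} and the last two conditions in \eqref{eq:weak} give
\[
\lambda|\ip{x_j}{e}|\le\lambda(\mu+\delta)\|e\|\le\max\left\{\frac23\lambda(\mu+\delta),\ \frac{\mu+\delta}{r-2\delta}\right\}<1.
\]
So Lemma~\ref{lem:cert} applies to every $i$.
\end{proof}

\section{Proofs for Random Models and Missing Data}\label{app:rand}

Appendix~\ref{app:det} remains valid if $r$ is replaced by a positive lower bound, and $\delta$ and $\mu$ by upper bounds. For Lemma~\ref{lem:res} and the conclusion $\|e\|<\|x\|$, the bounds need only hold within the class of $i$. That conclusion used only the first two conditions in \eqref{eq:weak}.

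We need two standard facts about a uniform unit vector $\theta\in\real^n$. For $\|a\|\le1$ and $s\in\real$,
\begin{equation}\label{eq:cap}
\E\exp(s\ip{\theta}{a})\le\exp\Big(\frac{s^2}{2n}\Big),\qquad\text{and hence}\qquad
\prob(|\ip{\theta}{a}|>\beta)\le2N^{-3}.
\end{equation}
Indeed, odd moments vanish and $\E\theta_1^{2k}=(2k-1)!!/\big(n(n+2)\cdots(n+2k-2)\big)\le(2k-1)!!/n^k$. Second, by \cite[Lemma~2.2]{DG}, for $1\le m<n$ and $t>1$,
\begin{equation}\label{eq:dg}
\prob(\theta_1^2+\cdots+\theta_m^2\ge tm/n)\le\exp\big(\tfrac m2(1-t+\log t)\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:rand}}

\begin{proof}
If $j$ is foreign to $i$, then $y_j$ is uniform on the sphere and independent of $\nu_i$. By \eqref{eq:cap} and a union bound over pairs, $\mu\le\beta<\rho/2$ except with probability $2/N$. Also $r\ge\rho$ except with probability $p$. The conditions \eqref{eq:weak} hold with $(\rho,\rho/10,\rho/2)$ in place of $(r,\delta,\mu)$.
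\end{proof}

\subsection{Proof of Theorem \ref{thm:miss}}

\begin{proof}
Condition on $\Omega$, and write $x_j=D_jy_j$ with $D_j$ a coordinate projection. For a column with label $\ell$ and $m\ge1$ missing entries, apply \eqref{eq:dg} with $t=4M_\ell/m\ge4$. Since $1-t+\log t\le-t/4$ for $t\ge4$, its noise exceeds $\delta_\ell:=2\sqrt{M_\ell/n}$ with probability at most $\exp(-M_\ell/2)$.

Call class $\ell$ \emph{good} if $r_\ell\ge\rho_\ell$ and all its noise vectors have norm at most $\delta_\ell$. All classes are good with probability at least $q+2/N$. Fix $i$, condition on the samples of its class $\ell$, and suppose that this class is good. For all $\lambda\in I$ we have $\delta_\ell\le\rho_\ell/10$ and $\lambda\rho_\ell>10/7$, so $\|e\|<\|x\|$ by Appendix~\ref{app:main}. Each foreign $y_j$ is still uniform on the sphere. By Lemma~\ref{lem:cert} and a union bound, it suffices to show that $\lambda|\ip{x_j}{e}|<1$ fails with conditional probability at most $2N^{-3}$.

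\emph{(a)} Here $\delta_\ell=\rho_\ell/10$. If $\|e\|>1/4$, then $4\delta_\ell^2\le0.64\rho_\ell^2\|e\|^2$, and Lemma~\ref{lem:res} gives $0.6\rho_\ell\|e\|\le1/\lambda+0.1\rho_\ell\|e\|$. Thus in all cases
\[
\lambda\|e\|\le\max\{\lambda/4,\ 2/\rho_\ell\}<1/\beta.
\]
By \eqref{eq:cap}, $|\ip{x_j}{e}|=|\ip{y_j}{D_je}|\le\beta\|e\|<1/\lambda$ except with probability $2N^{-3}$.

\emph{(b)} Here $\delta_\ell=\rho_\ell/40$. Let $\Lambda=10/(3\beta)$, so that $1/\Lambda<0.03\rho_\ell$. Taking square roots in Lemma~\ref{lem:res}, the residual at $\lambda=\Lambda$ has norm at most $(1/\Lambda+2\delta_\ell)/(\rho_\ell-\delta_\ell)<0.09$.

Let $\nu(t)$ be the projection of $tx$ onto $K$, which is the dual solution at $\lambda=t$. Then $\nu(0)=0$. Projection onto a closed convex set is firmly nonexpansive, meaning here that $\|\nu(t)-\nu(s)\|^2\le(t-s)\ip{\nu(t)-\nu(s)}{x}$. So $\nu$ is Lipschitz, and $\|\nu'\|^2\le\ip{\nu'}{x}$ almost everywhere. As $\|x\|\le1$, the length $H=\int_0^\Lambda\|\nu'(t)\|\,dt$ satisfies
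\[
H^2\le\Lambda\int_0^\Lambda\|\nu'(t)\|^2dt\le\Lambda\ip{\nu(\Lambda)}{x}\le0.09\Lambda^2=\beta^{-2}.
\]
Put $G=\sup_{0\le t\le\Lambda}|\ip{x_j}{\nu(t)}|$. We may assume that $H>0$. Let $\pi$ be the probability measure on $[0,\Lambda]$ with density $\|\nu'\|/H$, and let $a_t=D_j\nu'(t)/\|\nu'(t)\|$, which is defined $\pi$-almost everywhere. Then $\|a_t\|\le1$ and $\beta G\le\int|\ip{y_j}{a_t}|\,d\pi(t)$. Markov's inequality, Jensen's inequality and \eqref{eq:cap} give
\[
\prob(G\ge1)\le\exp(-n\beta^2)\int\E\exp\big(n\beta|\ip{y_j}{a_t}|\big)\,d\pi(t)\le2\exp(-n\beta^2/2)=2N^{-3}.\qedhere
\]
\end{proof}

\subsection{Failure of the Interval $I$ under Additive Noise}\label{app:counter}

Fix $L\ge2$, the numbers $d_\ell$ and $N_\ell$, and any $\delta>0$, and let $n\to\infty$. Let samples $1$ and $2$ have labels $1$ and $2$. Take $z_1=z_2=\delta w$, where $w$ is the first coordinate vector, and let all other noise vanish. This noise is deterministic, so the independence assumption holds.

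We have $x_1=x_2+y_1-y_2$. Applying \eqref{eq:inradius} to $y_1$ and $y_2$ in their own classes shows that the optimal cost of the first column is at most $1+2/r$. A first column with no foreign entries combines only vectors in $S_1$, so it costs at least $\frac\lambda2\delta^2\dist(w,S_1)^2$.

Now $r>0$ almost surely, and its law does not depend on $n$. Also $\dist(w,S_1)\to1$ in probability, and $\inf I\to\infty$. With probability tending to one, the subspace detection property therefore fails at every $\lambda\in I$. Yet the hypotheses of \cite[Theorem~3.2]{CJW} hold for small $\delta$ and large $n$, whatever its absolute constants. The success probability claimed there is independent of $n$, and it is positive when the $\kappa_\ell$ are large. Hence that theorem cannot hold with the interval $I$.

\end{document}
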